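# Sharp Thresholds for Recovering the Sparse Loading Matrix in Factor Models for High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse loading matrix shows which series are driven by which factors. Liu and Wang (2025) estimate the sparsest, possibly non-orthogonal, loading matrix under white noise with an unknown cross-sectional covariance. Their error bound grows polynomially with the dimension, and every nonzero loading must exceed that bound. In this paper, we determine how small the loadings can be, including the leading constant. There are two thresholds. One decides whether a series can be recognized as loading on some factor. The other, which does not involve the dimension, decides whether those factors can be named. Both depend on the difference between the arithmetic and harmonic means of a spectral density. A polynomial-time estimator attains the thresholds without knowing the noise covariance or the factor dynamics, and every estimator fails just below them in a family of Gaussian models with strongly dependent noise. The convergence rate of the estimator is also free of the dimension and is optimal in that family.

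## 1 Introduction

Economic and financial panels often contain more series than time points. Factor models describe such data by a few latent processes, and they are easiest to interpret when each factor moves only some of the series. The zero pattern of the loading matrix then becomes an object of interest, and it is natural to ask when the data determine it.

When the noise is serially uncorrelated, the loading space can be estimated from autocovariances, even under strong cross-sectional dependence (Lam et al., 2011; Lam and Yao, 2012). Guo et al. (2021) threshold the autocovariances to estimate sparse loading spaces. Qiao et al. (2025) reweight them and obtain, in the notation below, the rate $p^{\delta/2}n^{-1/2}$ when the noise covariance has bounded eigenvalues. For individual loadings, Uematsu and Yamagata (2023) penalize an orthogonal representation, and Freyaldenhoven (2020) uses sparsity to identify the rotation. Cui et al. (2026) obtain oracle inference for oblique rotations when the responses are conditionally independent.

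The closest work is Liu and Wang (2025). For $p$ series, $n$ observations, $m$ nonzero loadings and factor strength index $\delta$, their Theorem 2 estimates the standardized sparsest loading matrix $Q$ at the rate

$$
\tau=\begin{cases}\max(m^{2\delta-2}p^2n^{-1/2},\,m^\delta)\sqrt{\log p/n},& m=o(p),\\ p^\delta n^{-1/2},& m\asymp p.\end{cases}\tag{1}
$$

It also recovers the supports. Both conclusions assume that all nonzero entries of $Q$ are of larger order than $\tau$, which forces $p=o(n^{5/4})$. The sparse-group extension of Wang and Liu (2025) has the same rate.

We improve this theorem in three ways. First, for an arbitrary noise covariance we obtain the rate $m^\delta n^{-1/2}$ and lower the required signal by a factor of nearly $\sqrt m$ or more. For strong factors, $\log p$ may be almost as large as $n$. Secondly, under a regularity condition on the noise, we give explicit recovery thresholds and a rate that adapts between $m^{\delta/2}n^{-1/2}$ and $m^\delta n^{-1/2}$. Thirdly, we prove that the constants in the thresholds, and the order of the rate, cannot be improved. The exact thresholds are the main contribution. We know of no earlier result of this kind for the model.

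Several ingredients are classical. Lagged variables serve as instruments in Reiersøl (1941) and Viberg et al. (1995). Minimum-variance weights go back to Capon (1969), and we constrain them as in Fan, Zhang and Yu (2012). Submatrices of maximal volume come from Goreinov and Tyrtyshnikov (2001). Fan, Han and Gu (2012) separate common noise from test statistics. Boundaries of the form $\sqrt{2\log p}+\sqrt{2\log s}$ are known in sequence and regression models (Genovese et al., 2012; Butucea et al., 2018; Gao and Stoev, 2020). Here the regressors are latent, their rotation is unknown, and the noise can imitate part of the signal. The last feature changes the constant and can change the order.

Section 2 describes the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Model

We write $\|\cdot\|$ for the Euclidean or spectral norm. For a matrix $Z$, the symbols $\|Z\|_F$, $\|Z\|_{\max}$, $\|Z\|_1$ and $\|Z\|_{\min}$ denote its Frobenius norm, largest absolute entry, largest absolute column sum and smallest singular value. The submatrix with rows in $J$ is $Z_J$, and $e_i$ is a coordinate vector. For positive definite matrices, $Z'=(1+o(1))Z$ means two-sided bounds in the semidefinite order $\preceq$. The constants $c,C>0$ may change from line to line.

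We observe

$$
x_t=Af_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{2}
$$

where $A$ is $p\times r$, the number $r$ is fixed and known, and $\varepsilon_t$ is white noise with covariance $\Sigma$. The columns of $A$ form a sparsest basis of the loading space. Let $a_j^\top$ be the $j$th row of $A$, let $\mathcal V_i$ be the support of its $i$th column, and put

$$
\mathcal R=\bigcup_i\mathcal V_i,\qquad m=\sum_i|\mathcal V_i|.
$$

As in Liu and Wang (2025), $Q$ is obtained by dividing each column of $A$ by its distance from the span of the preceding columns.

Fix an integer $h_0\ge1$. For any process $w_t$, let $w_t^\circ$ stack its leads and lags $w_{t+h}$, $0<|h|\le h_0$. Write $\Gamma_h=\mathrm{Cov}(f_t,f_{t+h})$, $\Gamma^\circ=\mathrm{Cov}(f_t,f_t^\circ)$ and $T=\mathrm{Var}(f_t^\circ)$.

If $W^\top A=I$, then $y_t=W^\top x_t$ equals $f_t$ plus white noise with covariance $\Lambda_W=W^\top\Sigma W$. The best linear predictor of $y_t$ from $y_t^\circ$ has covariance

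$$
\mathcal I(\Lambda_W)=\Gamma^\circ(T+I\otimes\Lambda_W)^{-1}\Gamma^{\circ\top}.\tag{3}
$$

For nonsingular $\Sigma$, the generalized least squares (GLS) weights minimize $\Lambda_W$, with minimum $\Lambda=(A^\top\Sigma^{-1}A)^{-1}$. We call $\mathcal I=\mathcal I(\Lambda)$ the *information matrix* and put $\nu_i^2=(\mathcal I^{-1})_{ii}$.

Suppose $f_t$ has a spectral density $F$ with $cI\preceq F\preceq CI$. Let $\langle\cdot\rangle$ denote the average over frequencies, and normalize $F$ so that $\langle F\rangle=\Gamma_0$. By Kolmogorov's interpolation formula (Section D), as $h_0\to\infty$ the matrix $\mathcal I(\Lambda)$ increases to

$$
\langle F+\Lambda\rangle-\big\langle(F+\Lambda)^{-1}\big\rangle^{-1}.\tag{4}
$$

This is the arithmetic mean of $F+\Lambda$ minus its harmonic mean.

**Example 1.** Let the factors be independent AR(1) processes with coefficient $\phi\ne0$ and unit innovation variance, and let $\Lambda\to0$. Then (4) tends to $2\phi^2(1-\phi^4)^{-1}I$. Lags alone would give the smaller matrix $\phi^2(1-\phi^2)^{-1}I$. Observed factors would give the larger matrix $(1-\phi^2)^{-1}I$.

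## 3 Estimation

### 3.1 The standard estimation method

Lam et al. (2011) use the leading eigenvectors of $\sum_{h=1}^{h_0}\hat\Sigma_x(h)\hat\Sigma_x(h)^\top$, where $\hat\Sigma_x(h)$ is the sample autocovariance. Liu and Wang (2025) seek sparse vectors near this eigenspace with a concave penalty. In effect, all $p$ lagged series act as instruments, including those that contain only noise. We use $r$ instruments, chosen to attain (3).

### 3.2 Estimation with leads and lags as instruments

The tuning parameters are $h_0$, a small constant $\gamma>0$, and a slowly diverging integer sequence $\ell$. Let $n_0=\lfloor n/\ell\rfloor$, and let $\hat E$ denote the average over the pilot times $h_0<t\le n_0-h_0$. The main sample consists of the $n_1$ times $n_0+h_0<t\le n-h_0$. Steps 1–4 use only the pilot data.

**Algorithm 1.**

1. *Loading space.* Let $\hat K=\hat E\,x_tx_t^{\circ\top}$, and let $\hat K_{JJ'}$ be an $r\times r$ submatrix with the largest absolute determinant. Set $\tilde U=\hat K_{\cdot J'}\hat K_{JJ'}^{-1}$ and $\hat\zeta=\sqrt{\log p/n_0}\,/\|\hat K\|_{\max}$.

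2. *Initial rotation.* Consider the $r\times r$ matrices $V$ with $\|V\|_{\min}\ge1/\ell$ whose columns lie in an $n^{-1/2}$-net of the unit sphere. Choose $\hat V$ to minimize the number of entries of $\tilde UV$ exceeding $\ell\hat\zeta$ in absolute value. Obtain $\check A$ from $\tilde U\hat V$ by setting to zero all entries of absolute value at most $\ell^2\hat\zeta$.

3. *Instruments.* Let $\hat W$ minimize $\hat E\|W^\top x_t\|^2$ subject to $W^\top\tilde U=I$ and $\|W\|_1\le\ell$. Regress $\hat y_t=\hat W^\top x_t$ on $\hat y_t^\circ$. Let $z_t$ be the fitted value, linearly standardized so that $\hat Ez_tz_t^\top=I$.

4. *Noise levels.* For each $j$, compute
$$
\hat\sigma_j^2=\min_{w\in\mathbb R^p,\,b\in\mathbb R^r}\Big\{\hat E(x_{tj}-w^\top x_t-b^\top\hat y_t)^2+\frac p\ell\|w\|^2\Big\}.
$$

5. *Final rotation.* On the main sample, compute $\hat\Pi=n_1^{-1}\sum_tx_tz_t^\top$, with rows $\hat\pi_j^\top$. Obtain $Z_i$ from $\check A$ by zeroing the rows with $\check a_{ji}\ne0$ and deleting column $i$. Let $\hat v_i$ be a unit solution of $Z_i^\top\hat\Pi v=0$. For $r=1$, take $\hat v_1=1$.

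6. *Selection.* Let
$$
\hat{\mathcal R}=\Big\{j:\|\hat\pi_j\|>(\hat\sigma_j+\gamma)\sqrt{2\log p/n}\Big\},
$$
$$
\hat{\mathcal V}_i=\Big\{j\in\hat{\mathcal R}:|\hat\pi_j^\top\hat v_i|>(\hat\sigma_j+\gamma)\sqrt{2\log|\hat{\mathcal R}|/n}\Big\}.
$$
Set $\hat a_{ji}=\hat\pi_j^\top\hat v_i\,1\{j\in\hat{\mathcal V}_i\}$, and standardize $\hat A$ to obtain $\hat Q$.

**Remark 1.** For fixed $r$ and $h_0$, the running time is polynomial. Steps 1 and 2 examine $O(p^{2r})$ and $O(n^{r(r-1)/2})$ candidates, and the other steps are convex quadratic programs or linear algebra.

**Remark 2.** Factors have no intrinsic labels or signs. All results are understood after the columns of $\hat A$ have been ordered and signed to match those of $A$. If the support sizes are distinct and the supports are recovered, sorting by size determines the order.

## 4 Theoretical properties

Put $\rho=m^{-\delta/2}$ and $\omega=\sqrt{\log p/n}$. Call a loading *faint* if $0<|a_{ji}|\le\ell^3\omega/\rho$, and let $s$ be the number of rows containing a faint loading. We use the following conditions as $n\to\infty$.

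**(C1)** The process $f_t$ is centered and strictly stationary, has finite fourth moments, and has a law that does not depend on $n$. Its sample autocovariances at fixed lags are $\sqrt n$-consistent. The matrix $T$ is nonsingular and $\Gamma^\circ$ has rank $r$.

**(C2)** The $\varepsilon_t$ are centered, i.i.d. and independent of the factors. Their coordinates have sub-Gaussian norms at most $C$.

**(C3)** For a fixed $\delta\in[0,1]$, $\|A\|^2\asymp\|A\|_{\min}^2\asymp m^{1-\delta}$ and $\max_j\|a_j\|\le C\rho$.

**(C4)** (a) If $r\ge2$, then for each $i$, deleting column $i$ and the rows $\mathcal V_i$ from $A$ leaves a matrix of rank $r-1$ with smallest singular value at least $c\rho\sqrt m$.

(b) For every $u>0$, if an $r\times r$ matrix $V$ has unit columns and at most $m$ entries of $AV$ exceed $\rho u$ in absolute value, then $V$ is within distance $Cu$ of a singular matrix or of a signed permutation matrix.

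**(C5)** $\ell\to\infty$, $\ell=o(\log m)$, $\ell^7m^{3\delta/2}\omega\to0$ and $\ell^3s\log p\le m^{1-\delta/2}$.

Condition (C2) leaves the cross-sectional dependence unrestricted. Condition (C3) follows from the strength and coherence conditions of Liu and Wang (2025), and their mixing condition implies the consistency required in (C1). We do not need sub-Gaussian factors, distinct eigenvalues or distinct support sizes. Unlike them, we assume stationarity, nonsingular $T$, independence of factors and noise, and $m\to\infty$.

Condition (C4) replaces their separation condition. Part (b) is a quantitative statement that the sparsest basis is unique, and Lemma C.2 gives a simple sufficient condition for it. It is used only to find the starting value in Step 2. Their proof needs no such condition because it establishes a local minimizer near the truth.

For an estimator computed from the data, part (b) cannot simply be dropped. Take $k$ rows $(1,0)$, $2k$ rows $(0,1)$, and $3k$ rows $(1,1+u_j)$. For small distinct $u_j$, the sparsest basis has support sizes $4k$ and $5k$. For $u_j\equiv0$, the sizes are $3k$ and $4k$. With standard Gaussian noise, the two laws of the data can be made arbitrarily close.

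**Theorem 1.** *Under Conditions (C1)–(C5),*

$$
\|\hat Q-Q\|=O_p(m^\delta n^{-1/2}).
$$

*With probability tending to one, no zero loading is selected, and every nonzero loading that is not faint is selected with the correct sign.*

**Remark 3.** The smallest nonzero entry of $Q$ is $O(m^{-1/2})$, so the hypotheses of Liu and Wang force $\sqrt m\,\tau\to0$. For $\delta<1$, they therefore imply (C5), with $s=0$, for any diverging $\ell=o(\log m)$. When $m=o(p)$, Theorem 1 removes the first term and the logarithm from (1). It also replaces their signal requirement, which is at least $|q_{ji}|\gg m^\delta\omega$, by $|q_{ji}|\ge C\ell^3m^{\delta-1/2}\omega$.

For exact constants, we require that the GLS weights can be approximated by weights of moderate size.

**(C6)** The matrix $\Sigma$ is nonsingular and $\ell^4m^\delta\omega\|\Lambda\|\to0$. There is a matrix $W_*$ with $W_*^\top A=I$, $\|W_*\|_1\le C/\rho$ and $\|\Lambda_{W_*}-\Lambda\|=o(1/\ell)$.

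Let $\Psi=\Sigma-A\Lambda A^\top$ be the covariance of the GLS residual, and define

$$
\sigma_j^2=\min_w\Big\{(e_j-w)^\top\Psi(e_j-w)+\frac p\ell\|w\|^2\Big\}.\tag{5}
$$

Thus $\sigma_j^2\le\Sigma_{jj}$ is the noise variance left after pervasive components have been removed. Finally, put

$$
\mu(N)=\frac{\sqrt{2\log N}+\sqrt{2\log\max(s,1)}}{\sqrt n}.
$$

**Theorem 2.** *Under Conditions (C1)–(C6),*

$$
\|\hat Q-Q\|=O_p\big(\|\mathcal I^{-1}\|^{1/2}m^{\delta/2}n^{-1/2}\big).
$$

*Moreover, $P(\hat{\mathcal R}=\mathcal R)\to1$ if*

$$
(a_j^\top\mathcal Ia_j)^{1/2}\ge(\sigma_j+2\gamma)\,\mu(p)\quad\text{for all }j\in\mathcal R.\tag{R}
$$

*If in addition*

$$
|a_{ji}|\ge(\sigma_j+2\gamma)\,\nu_i\,\mu(m)\quad\text{whenever }a_{ji}\ne0,\tag{E}
$$

*then all supports and signs are recovered with probability tending to one.*

The factor $\sqrt{\log p}$ appears only in the row condition (R). Once a series has one sufficiently large loading, its other loadings need only be of order $\nu_i\sqrt{\log m/n}$.

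We next show that (R) and (E) are sharp near every model in the following family.

**(G)** Conditions (C1)–(C5) hold with $\delta<1$, and (C4)(b) holds with $(1+c)m$ in place of $m$. All nonzero loadings are at least $c\rho$ in absolute value. The factors are Gaussian with $cI\preceq F\preceq CI$, and

$$
\varepsilon_t\sim N(0,\ \lambda AA^\top+BB^\top+D).
$$

Here $0\le\lambda\le Cm^\delta$, $\ell^4m^\delta\omega\lambda\to0$, and $D=\mathrm{diag}(d_j)$ with $c\le d_j\le C$. The matrix $B$ has bounded entries and a fixed number of columns, possibly zero, and $\|(m^{(\delta-1)/2}A,\ p^{-1/2}B)\|_{\min}\ge c$.

The three noise components are noise in the loading space, pervasive noise and idiosyncratic noise. Let $\mathcal I_\infty$ be (4) with $\Lambda=\lambda I$. Its eigenvalues are of order $(1+\lambda)^{-1}$ by Lemma C.3.

A *neighbor* of this model is a Gaussian model satisfying (C1)–(C6) whose information matrix is $(1+o(1))\mathcal I(\lambda I)$ and which has $\sigma_j^2=d_j+o(1)$ uniformly in $j$. Here $\mathcal I(\lambda I)$ is computed from $F$.

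**Theorem 3.** *Assume (G).*

*(i) Let $s\ge1$ satisfy $\ell^3s\log p\le m^{1-\delta/2}$ and $(1+\lambda)s\log p=o(\sqrt n)$. Let $\mathcal J$ be a set of $N\ge cm$ rows, let $\theta^\top\mathcal I_\infty\theta=1$, and fix $\alpha>0$. For each $\mathcal S\subset\mathcal J$ of size $s$, there is a neighbor $P_{\mathcal S}$ whose loading matrix has rows*

$$
a_j+\alpha\sqrt{d_j}\,\mu(N)\,\theta\,1\{j\in\mathcal S\},
$$

*such that, if $\alpha<1$, every estimator satisfies $\min_{\mathcal S}P_{\mathcal S}(\hat{\mathcal S}=\mathcal S)\to0$.*

*(ii) Suppose $\ell m(1+\lambda)^3=o(n)$. For large $n$, there is a finite family of neighbors with the same supports as $A$ such that every estimator of $Q$ has error at least $c\sqrt{(1+\lambda)m^\delta/n}$, with probability at least $1/2$, under one of them.*

Part (ii) matches the rate in Theorem 2. With $\lambda\asymp m^\delta$, it also matches Theorem 1. Part (i) gives two phase transitions.

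**Corollary 1.** *In Theorem 3(i), consider either of the following problems.*

*(a) The set $\mathcal J$ consists of at least $cp$ zero rows, the direction $\theta$ is arbitrary, and the goal is to recover $\mathcal R$.*

*(b) For some $i$, $\theta$ is proportional to $\mathcal I_\infty^{-1}e_i$. The rows in $\mathcal J$ are nonzero, with $a_{ji}=0$ and with $a_{jk}\ne0$ for every $k\ne i$ such that $\theta_k\ne0$. The goal is to recover all supports.*

*If $\alpha>1$, Algorithm 1 succeeds with probability tending to one, uniformly in $\mathcal S$, for sufficiently large $h_0$ and small $\gamma$. If $\alpha<1$, the worst-case success probability of every estimator tends to zero.*

By (C3) and (C4)(a), the rows required in (b) always exist when $r=2$, or when $r\ge2$ and $\mathcal I_\infty$ is diagonal.

**Remark 4.** The simulations of Liu and Wang (2025) use the factors of Example 1 with $\phi=0.9$, and noise with unit variances and all correlations $1/2$. Then $d_j=1/2$ and $\mathcal I_\infty\approx4.71I$. The thresholds are approximately $0.326\,\mu(p)$ for $\|a_j\|$ and $0.326\,\mu(m)$ for $|a_{ji}|$.

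**Remark 5.** The harmonic mean in (4) does not vanish when the factors can be estimated consistently. A change in the unknown noise covariance can cancel the part of a new signal that cannot be predicted from other time points. The proof of Theorem 3 constructs this change explicitly.

## 5 Conclusion

We have found the exact signal levels at which the rows and entries of a sparse, non-orthogonal loading matrix become recoverable, and an estimator that attains them with an optimal convergence rate. The upper bounds allow non-Gaussian data, while optimality is proved near the Gaussian models (G). The exact thresholds remain open without (C6), and when a positive fraction of the loadings are faint. The results are asymptotic, and we have not studied the choice of tuning parameters in finite samples.

---

# SUPPLEMENTARY MATERIAL

Section A proves the theorems, Sections B and C prove the lemmas, and Section D states the standard results used.

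Throughout, $\omega_0=\sqrt{\log p/n_0}\asymp\sqrt\ell\,\omega$ and $\zeta=\omega_0/\rho^2$. Condition (C5) gives $\ell^6\zeta=o(\rho)$. Inequalities between random quantities hold with probability tending to one. In $\mathrm{Var}$ and $\mathrm{Cov}$, coefficients computed from the pilot data are held fixed. In the analysis of Algorithm 1, sums over $t$ run over the main sample.

## A Proof of Theorems

### A.1 Proof of Theorem 1

Define $M=n_1^{-1}\sum_tf_tz_t^\top$ and $\xi_j=n_1^{-1/2}\sum_t\varepsilon_{tj}z_t$, and let $\Xi$ have rows $\xi_j^\top$. Then

$$
\hat\pi_j=M^\top a_j+n_1^{-1/2}\xi_j.\tag{6}
$$

By Lemma 3, the singular values of $M$ lie in $[c\rho,C]$. Hence $\hat\nu_i=\|M^{-1}e_i\|$ lies in $[c,C/\rho]$. Let $\mathcal F$ be the set of rows containing a faint loading. Since $n_1/n\to1$, Lemma 4 gives

$$
\frac{\|\xi_j\|}{\sqrt{n_1}}\le
\begin{cases}
(\hat\sigma_j+\gamma/4)\sqrt{2\log p/n},&1\le j\le p,\\
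(\hat\sigma_j+\gamma/4)\sqrt{2\log m/n},&j\in\mathcal R,\\
\hat\sigma_j\sqrt{2\log s/n}+(\gamma/4)\sqrt{2\log m/n},&j\in\mathcal F.
\end{cases}\tag{7}
$$

**Step 1: the rotation.** Put $\tilde A=\hat\Pi M^{-1}$. By (6) and (7), its rows differ from those of $A$ by at most $C\omega/\rho=o(\rho)$. By Lemma 2, $Z_i$ has bounded entries and vanishes outside $\mathcal R$. Writing $-i$ for deletion of coordinate $i$, the same lemma gives

$$
Z_i^\top\tilde A_{\cdot,-i}=\rho^{-1}(D_0)_{-i,-i}\sum_{j:\check a_{ji}=0}a_{j,-i}a_{j,-i}^\top+o(m\rho).
$$

The sum includes every $j\notin\mathcal V_i$. By (C4)(a), this matrix has smallest singular value at least $cm\rho$.

Only faint loadings contribute to $Z_i^\top Ae_i$. Therefore (C5) and Lemma 4 give

$$
\|Z_i^\top\tilde Ae_i\|\le Cs\ell^3\omega/\rho+Cn^{-1/2}\hat\nu_i\sum_{j\in\mathcal R}\|\xi_j\|=O_p(m\hat\nu_in^{-1/2}).
$$

Thus the null space of $Z_i^\top\tilde A$ is spanned by a vector $e_i+\Delta_i$ with $\|\Delta_i\|=O_p(\hat\nu_i/(\rho\sqrt n))$. For $r=1$, take $\Delta_1=0$.

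Let $\tilde\nu_i=\|M^{-1}(e_i+\Delta_i)\|$. Since $\rho^2\sqrt n\to\infty$, we have $\tilde\nu_i=(1+o_p(1))\hat\nu_i$. Up to sign, $\hat v_i=M^{-1}(e_i+\Delta_i)/\tilde\nu_i$. Using $\|a_j\|\le C\rho$, we obtain, uniformly in $j$,

$$
|\hat\pi_j^\top\hat v_i-a_{ji}/\tilde\nu_i|\le n_1^{-1/2}\|\xi_j\|+O_p(n^{-1/2}).\tag{8}
$$

**Step 2: selection.** The first line of (7) gives $\hat{\mathcal R}\subseteq\mathcal R$. If $a_{ji}$ is nonzero and not faint, both $\|M^\top a_j\|$ and $|a_{ji}|/\tilde\nu_i$ exceed $c\ell^3\omega$. The errors and the thresholds are $O(\omega)$, so this loading is selected with the correct sign.

Consequently $m/r-s\le|\hat{\mathcal R}|\le m$, and $\log|\hat{\mathcal R}|/\log m\to1$. The second line of (7), together with (8), now shows that no zero loading is selected.

**Step 3: the rate.** Every discarded entry satisfies $|\hat\pi_j^\top\hat v_i|\le C\omega$, and at most $s$ nonzero entries of a column are discarded. By (8), Lemma 4 and $s\log p\le m$,

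$$
\|\tilde\nu_i\hat Ae_i-Ae_i\|^2\le\frac{C\tilde\nu_i^2}{n}\Big\{\sum_{j\in\mathcal R}\|\xi_j\|^2+O_p(m)+s\log p\Big\}=O_p(m\hat\nu_i^2/n).
$$

Standardization is unaffected by positive rescaling of columns. It is also Lipschitz in a fixed neighborhood of $A/(\rho\sqrt m)$. Indeed, this matrix has singular values in $[c,C]$, and the squared divisors are ratios of leading principal minors of its Gram matrix. Hence

$$
\|\hat Q-Q\|=O_p\Big(\frac{\max_i\hat\nu_i}{\rho\sqrt n}\Big).\tag{9}
$$

The bound $\hat\nu_i\le C/\rho$ completes the proof. ∎

### A.2 Proof of Theorem 2

Under (C6), Lemma 3 gives $MM^\top=(1+o_p(1))\mathcal I$ and $\hat\sigma_j\le\sigma_j+o_p(1)$ uniformly in $j$. Thus $\hat\nu_i=(1+o_p(1))\nu_i$, and the rate follows from (9).

By Theorem 1, only rows $j\in\mathcal F$ remain to be considered. Under (R),

$$
\|M^\top a_j\|\ge(\hat\sigma_j+3\gamma/2)\,\mu(p).
$$

Subtracting the third line of (7), and using $m\le rp$, shows that $j\in\hat{\mathcal R}$. Under (E), every nonzero loading satisfies

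$$
|a_{ji}|/\tilde\nu_i\ge(\hat\sigma_j+3\gamma/2)\,\mu(m).
$$

The same subtraction in (8) shows that it is selected with the correct sign. ∎

### A.3 Proof of Theorem 3

Fix $\lambda_0>0$ with $F\succeq2\lambda_0I$, and put $\lambda'=\lambda+\lambda_0\asymp1+\lambda$. Take four independent Gaussian processes: $f_t'$ with spectral density $F-\lambda_0I$, and white noises $\eta_t$, $g_t$, $u_t$ with covariances $\lambda'I$, $I$, $D$.

The process $y_t=f_t'+\eta_t$ has spectral density $G=F+\lambda I$. Let $H=\langle G^{-1}\rangle^{-1}$. Both $G$ and $H$ lie between $\lambda'I$ and $(\lambda'+C)I$. For a $p\times r$ matrix $\Theta$, let $P_\Theta$ be the model

$$
x_t=Ay_t+\Theta(y_t-H\eta_t/\lambda')+Bg_t+u_t.\tag{10}
$$

It has factors $f_t'$, loading matrix $A+\Theta$, and white noise independent of the factors. For $\Theta=0$, the data have the law specified in (G). Lemma 5 shows that the models used below are neighbors.

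**Step 1: reduction to a regression.** Reveal the entire paths of $y$ and $g$ to the estimator. This can only help it, and their law does not depend on $\Theta$.

Let $z_t^*=E(y_t\mid y_{t'},\,t'\ne t)$ and $\iota_t=y_t-z_t^*$. By Section D, $z_t^*$ has covariance $\mathcal I_\infty$ and spectral density

$$
(G-H)G^{-1}(G-H)\preceq(C/\lambda')I.\tag{11}
$$

Both $\iota_t$ and $H\eta_t/\lambda'$ have covariance $H1\{t=t'\}$ with $y_{t'}$. Their difference $\chi_t=\iota_t-H\eta_t/\lambda'$ is therefore independent of the path of $y$.

Moreover, $\chi_t-Hf_t'/\lambda'$ is a function of that path. Thus $\chi_t$ is the residual of $Hf_t'/\lambda'$ given $y$. Since $F$ and $H/\lambda'$ are bounded, the covariance matrix of $(\chi_1,\dots,\chi_n)$ has norm at most $C$. Equation (10) becomes

$$
D^{-1/2}(x_t-Ay_t-Bg_t)=D^{-1/2}\Theta z_t^*+D^{-1/2}\Theta\chi_t+D^{-1/2}u_t.\tag{12}
$$

Let $\tilde P_\Theta$ be the law obtained by omitting the middle term. Stacked over $t$, that term has a covariance matrix of rank at most $rn$ and norm at most $C\|\Theta\|_F^2$. Applying the Gaussian divergence bound of Section D conditionally on $(y,g)$ gives

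$$
\mathrm{KL}(P_\Theta,\tilde P_\Theta)\le Cn\|\Theta\|_F^4,\qquad
\mathrm{KL}(P_\Theta,P_0)\le Cn\|\Theta\|_F^2/\lambda'+Cn\|\Theta\|_F^4.\tag{13}
$$

**Step 2: part (i).** Let $\Theta$ be the perturbation in the statement. Since $\|\theta\|^2\le C\lambda'$, its rows have norm $O(\sqrt{\lambda'}\omega)$, and

$$
\|\Theta\|_F^2\le Cs\lambda'\omega^2=o(n^{-1/2}).
$$

Condition (G) implies $\ell\lambda'^2=o(\sqrt n)$, so Lemma 5 applies. At most $s$ rows contain faint loadings, so (C5) also holds. By (13) and Pinsker's inequality, we may replace $P_\Theta$ by $\tilde P_\Theta$, uniformly in $\mathcal S$.

The Gaussian process $\theta^\top z_t^*$ has variance one and, by (11), a bounded spectral density. Hence $n^{-1}\sum_{t=1}^n(\theta^\top z_t^*)^2$ has mean one and variance $O(1/n)$.

Project each coordinate $j\in\mathcal J$ of (12) onto the unit vector in the direction $(\theta^\top z_t^*)_{t\le n}$. Given $(y,g)$, the projections $Y_j$ are sufficient for $\mathcal S$ and independent, with

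$$
Y_j\sim N(\bar\mu\,1\{j\in\mathcal S\},1),\qquad
\bar\mu=(\alpha+o_p(1))\big(\sqrt{2\log N}+\sqrt{2\log s}\big).
$$

Under the uniform prior on $\mathcal S$, the rule with the largest success probability selects the $s$ largest $Y_j$. Since $s=o(N)$,

$$
\max_{j\in\mathcal J\setminus\mathcal S}Y_j=\sqrt{2\log N}+O_p(1),\qquad
\min_{j\in\mathcal S}Y_j=\bar\mu-\sqrt{2\log s}+O_p(1).
$$

For $\alpha<1$, the first quantity exceeds the second with probability tending to one. The average success probability of every estimator therefore tends to zero, and so does the minimum.

**Step 3: part (ii).** By (C3), $|\mathcal V_1|\ge cm$. Choose $k=\lfloor c'm\rfloor$ rows of $\mathcal V_1$, with $c'$ small. Let $\Theta$ have entries $\pm\beta\sqrt{\lambda'/n}$ in these rows of its first column, and zeros elsewhere.

These entries are $o(\rho)$, so the supports are unchanged and no loading is faint. Lemma 5 applies because $\ell m\lambda'^3=o(n)$. By (13),

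$$
\mathrm{KL}(P_\Theta,P_0)\le C\beta^2k+o(k).
$$

Choose at least $2^{k/8}$ sign vectors at mutual Hamming distance at least $k/8$. The corresponding first columns are at mutual distance at least $c\beta\sqrt{k\lambda'/n}$. They agree on the unperturbed rows, where their norm is of order $\rho\sqrt m$. Each column can therefore be reconstructed from its normalized version by a map with Lipschitz constant $C\rho\sqrt m$.

It follows that the first columns of $Q$ are separated, even up to sign, by $c\beta\sqrt{\lambda'/n}/\rho$. Fano's inequality with a small fixed $\beta$ completes the proof. ∎

### A.4 Proof of Corollary 1

In either problem, a correct answer determines $\mathcal S$, so Theorem 3(i) covers $\alpha<1$.

Let $\alpha>1$. By Lemma C.3, a sufficiently large fixed $h_0$ makes $\mathcal I(\lambda I)$ as close to $\mathcal I_\infty$ as desired, in relative terms. In (a), $\mu(N)/\mu(p)\to1$, so the new rows satisfy (R) for small $\gamma$. In (b), $\mu(N)/\mu(m)\to1$ and $\theta_i^2=(\mathcal I_\infty^{-1})_{ii}$, so the new entries satisfy (E). All other nonzero rows and entries are of order $\rho$ and satisfy the two conditions. Theorem 2 applies along every sequence of sets $\mathcal S$, which gives uniformity. ∎

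## B Proof of Lemmas

Lemmas 1–4 assume (C1)–(C5). A *linear form* is a linear combination of the coordinates of $x_t$ and $x_t^\circ$. Its *weight* is the sum of its absolute coefficients.

### B.1 Lemma 1

**Lemma 1.** *Simultaneously for all linear forms $X_1,X_2$ of weights $w_1,w_2$,*

$$
|\hat EX_1X_2-\mathrm{Cov}(X_1,X_2)|\le C\omega_0w_1w_2.
$$

*Proof.* By bilinearity, it suffices to treat pairs of coordinates. The factor–factor terms have error $O_p(n_0^{-1/2})$ uniformly, by (C1) and (C3). Given the factors, the factor–noise averages are sub-Gaussian with variance proxy $C/n_0$, because the sample second moments of the factors are bounded.

Each centered noise–noise average splits into at most two sums of independent sub-exponential variables. At a nonzero lag $h$, split according to the parity of $\lfloor t/|h|\rfloor$. Since $\log p=o(n_0)$, Bernstein's inequality and a union bound over $O(p^2)$ pairs finish the proof. ∎

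### B.2 Lemma 2

**Lemma 2.** *The singular values of $A_J/\rho$ lie in $[c,C]$, and $U=AA_J^{-1}$ satisfies $\|\tilde U-U\|_{\max}\le C\zeta$. After a signed permutation of columns,*

$$
\|\check A-AD_0/\rho\|_{\max}\le C\ell^2\zeta,
$$

*where $D_0$ is diagonal with entries in $[c,C]$. The support of $\check A$ is contained in that of $A$ and omits only faint loadings.*

*Proof.* We have $\mathrm{Cov}(x_t,x_t^\circ)=AL^\top$, where $L$ stacks the matrices $A\Gamma_h^\top$. Both $A$ and $L$ have $O(m)$ nonzero rows, each of norm at most $C\rho$. By (C1) and (C3), their Gram matrices are at least $cm\rho^2I$. The Cauchy–Binet formula shows that each has an $r\times r$ minor of absolute value at least $c\rho^r$.

By Lemma 1, the entries, and hence the minors, of $\hat K/\rho^2$ and $AL^\top/\rho^2$ differ by $O(\zeta)$. The selected minor therefore satisfies

$$
|\det(A_J/\rho)\det(L_{J'}/\rho)|\ge c.
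$$

Both matrices have bounded entries, so both are well conditioned. This gives the bound on $\tilde U-U$, and also $\hat\zeta\asymp\zeta$.

Let $V^*$ be $A_J$ with its columns normalized. Then $\|V^*\|_{\min}\ge c$, and $UV^*$ has exactly $m$ nonzero entries. Replacing $U$ by $\tilde U$, and $V^*$ by its approximation in the net, changes each entry by $O(\zeta)$. The minimum in Step 2 is thus at most $m$.

Write $A_J^{-1}\hat V=VD_0/\rho$, where $V$ has unit columns and $D_0$ is positive diagonal. The diagonal entries of $D_0$ lie in $[c,C]$, and $\|V\|_{\min}\ge c/\ell$. At most $m$ entries of $AV$ exceed $C\rho\ell\zeta$. Since $\ell^2\zeta\to0$, Condition (C4)(b) places $V$ within $C\ell\zeta$ of a signed permutation matrix.

After relabeling, $\|\tilde U\hat V-AD_0/\rho\|_{\max}\le C\ell\zeta$. Thresholding at $\ell^2\hat\zeta$ removes all zero loadings and gives the stated bound. Any nonzero loading it removes is at most $C\rho\ell^2\zeta\le C\ell^{5/2}\omega/\rho$, and so is faint. ∎

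### B.3 Lemma 3

**Lemma 3.** *There is a matrix $W$ with $W^\top A=I$ and $\|W\|_1\le C\ell/\rho$ such that $\hat y_t$ is an invertible linear transformation of $y_t=f_t+\eta_t$, where $\eta_t=W^\top\varepsilon_t$. Moreover:*

*(a) $\|\Lambda_W\|\le C/\rho^2$. Under (C6), $\|\Lambda_W-\Lambda\|=o_p(1/\ell)$.*

*(b) $z_t=\sum_{0<|h|\le h_0}\Phi_hy_{t+h}$ with $\|\Phi_h\|\le C$ and $\mathrm{Var}(z_t)=I+o_p(1)$. The singular values of $M$ lie in $[c\rho,C]$. Under (C6), $MM^\top=(1+o_p(1))\mathcal I$.*

*(c) $\max_j\hat\sigma_j\le C$. Under (C6), $\hat\sigma_j\le\sigma_j+o_p(1)$ uniformly in $j$.*

*Proof.* The constraints in Step 3 and Lemma 2 give $A^\top\hat W=A_J^\top(I+O(\ell\zeta))$. Take $W=\hat W(A^\top\hat W)^{-1}$.

(a) Since $\tilde U_J=I$, the matrix selecting the coordinates $J$ is feasible in Step 3. Lemma 1 gives $\mathrm{tr}\,\mathrm{Var}(\hat y_t)\le C$, and hence $\|\Lambda_W\|\le C/\rho^2$.

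Under (C6), $(\tilde U^\top W_*)^{-1}=A_J^\top(I+O(\zeta))$. The matrix $W_*(\tilde U^\top W_*)^{-1}$ has bounded $\|\cdot\|_1$ norm and is feasible. Comparing objective values by Lemma 1 yields

$$
\mathrm{tr}\{A_J(\Gamma_0+\Lambda_W)A_J^\top\}\le(1+C\ell\zeta)\,\mathrm{tr}\{A_J(\Gamma_0+\Lambda_{W_*})A_J^\top\}+C\ell^2\omega_0.
$$

Subtract $\mathrm{tr}\{A_J(\Gamma_0+\Lambda)A_J^\top\}$ and divide by $\rho^2$. Because $\Lambda_W\succeq\Lambda$,

$$
\|\Lambda_W-\Lambda\|\le C\|\Lambda_{W_*}-\Lambda\|+C\ell^2\zeta(1+\|\Lambda\|)=o(1/\ell).
$$

(b) Put $\mathcal I_W=\mathcal I(\Lambda_W)$ and $\bar y_t=(T+I\otimes\Lambda_W)^{-1/2}y_t^\circ$. By (a) and (C1), $c\rho^2I\preceq\mathcal I_W\preceq CI$. Also $\mathrm{Var}(\bar y_t)=I$, and

$$
\mathrm{Cov}(y_t,\bar y_t)=\mathrm{Cov}(f_t,\bar y_t)=\mathcal I_W^{1/2}L_0
$$

for a matrix $L_0$ with orthonormal rows.

The coordinates of $y_t$ and $\bar y_t$ have weights at most $C\ell/\rho$. By Lemma 1, the pilot regression of $y_t$ on $\bar y_t$ has coefficient matrix

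$$
\mathcal I_W^{1/2}L_0+O(\ell^2\zeta)=\mathcal I_W^{1/2}(L_0+o(1)).
$$

Two standardizations of the same vector differ by an orthogonal matrix. Hence $z_t=\Omega^\top(L_0+o(1))\bar y_t$ for an orthogonal $\Omega$. This proves the claims about $z_t$ and gives $\mathrm{Cov}(f_t,z_t)=\mathcal I_W^{1/2}(I+o(1))\Omega$.

Next, $M-\mathrm{Cov}(f_t,z_t)=O_p(n^{-1/2})=o_p(\rho)$. For the factor part of $z_t$, this follows from (C1). For its noise part, take second moments given the factors and the pilot data, and use $\Phi_h\Lambda_W\Phi_h^\top\preceq\mathrm{Var}(z_t)$. Thus $MM^\top=(1+o_p(1))\mathcal I_W$. Under (C6), part (a) and $T\succeq cI$ give $\mathcal I_W=(1+o_p(1))\mathcal I$.

(c) Taking $w=0$ and $b=0$ in Step 4 gives the first bound. For the second, let $w$ minimize (5) and put $\bar w=e_j-w$. Then $\|w\|^2\le C\ell/p$, so $\|\bar w\|_1\le C\sqrt\ell$ and $\|A^\top\bar w\|\le C\rho\sqrt\ell$.

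Let $\eta_t^*=\Lambda A^\top\Sigma^{-1}\varepsilon_t$. Direct calculation gives

$$
\mathrm{Var}(\varepsilon_t-A\eta_t^*)=\Psi,\qquad\mathrm{Var}(\eta_t-\eta_t^*)=\Lambda_W-\Lambda.\tag{14}
$$

The residual $\bar w^\top(x_t-Ay_t)$ is available in Step 4 and has weight $O(\ell^{3/2})$. By (14) and (a), its variance is $\bar w^\top\Psi\bar w+o(1)$. Lemma 1 completes the proof. ∎

### B.4 Lemma 4

**Lemma 4.** *For a nonrandom set $\mathcal J$ of at most $N$ rows, where $1\le N\le rp$,*

$$
\sum_{j\in\mathcal J}\|\xi_j\|^2=O_p(N),\qquad
\max_{j\in\mathcal J}\big\{\|\xi_j\|-\hat\sigma_j\sqrt{2\log N}\big\}\le o_p\big(\sqrt{\log(N+m)}\big).
$$

*Proof.* Condition on all factors and on the pilot noise, and write $E'$ for the conditional expectation. By (C1) and Lemma 3,

$$
n_1^{-1}\sum_tE'z_tz_t^\top=I+o_p(1).\tag{15}
$$

Let $u_t$ be any linear combination of the coordinates of $\varepsilon_t$, with coefficients fixed by the conditioning. Since $z_t$ does not involve $\varepsilon_t$, the terms $u_tz_t$ are centered, and they are uncorrelated at distances greater than $h_0$. Thus

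$$
E'\Big\|n_1^{-1/2}\sum_tu_tz_t\Big\|^2\le C\,\mathrm{Var}(u_t).\tag{16}
$$

This proves the first assertion.

**Step 1: removing common noise.** Let $(\hat w,\hat b)$ be the minimizer in Step 4 for row $j$, with $\hat y_t$ replaced by $y_t$, and put $\bar w=e_j-\hat w$. Then $\|\hat w\|^2\le C\ell/p$ and $\|\bar w\|_1\le C\sqrt\ell$. Since $\hat b^\top y_t$ is the least squares fit to $\bar w^\top x_t$, and $\hat Ey_ty_t^\top\succeq cI$, we also have $\|\hat b\|\le C\sqrt\ell$. By independence of factors and noise, and Lemma 1,

$$
\mathrm{Var}(\bar w^\top\varepsilon_t-\hat b^\top\eta_t)\le\mathrm{Var}(\bar w^\top x_t-\hat b^\top y_t)\le\hat\sigma_j^2+C\ell^3\zeta.
$$

Let $b$ minimize $\mathrm{Var}(\bar w^\top\varepsilon_t-b^\top\eta_t)+\|b-\hat b\|^2/\ell$, and set $u_t=\bar w^\top\varepsilon_t-b^\top\eta_t$. Comparison with $\hat b$ gives $\|b-\hat b\|\le C\sqrt\ell$. The first-order condition gives $\kappa:=\mathrm{Cov}(\eta_t,u_t)=(b-\hat b)/\ell$. Therefore, uniformly in $j$,

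$$
\mathrm{Var}(u_t)\le\hat\sigma_j^2+o(1),\qquad\|\kappa\|^2\le C/\ell,\qquad\|u_t\|_{\psi_2}\le C\ell^{3/2}/\rho.\tag{17}
$$

We have $\varepsilon_{tj}=u_t+\hat w^\top\varepsilon_t+b^\top\eta_t$. The second term contributes at most $\|\hat w\|\|\Xi\|_F=O_p(\sqrt\ell)$ to $\|\xi_j\|$.

For the third term, write $\eta_t=\Lambda_W^{1/2}\bar\eta_t$ with $\mathrm{Var}(\bar\eta_t)\preceq I_r$. Since $\mathrm{Var}(b^\top\eta_t)\le2\mathrm{Var}(\bar w^\top\varepsilon_t)+2\mathrm{Var}(u_t)\le C\ell$, its contribution is at most

$$
C\sqrt\ell\,\Big\|n_1^{-1/2}\sum_t\bar\eta_tz_t^\top\Big\|=O_p(\sqrt\ell),
$$

by (16). Both bounds are uniform in $j$ and are $o_p(\sqrt{\log m})$.

**Step 2: the remaining sum.** Fix a unit vector $v$. Let $\varphi_t=\sum_hv^\top\Phi_hf_{t+h}$ and $\bar f_t=\|f_t^\circ\|$, so that $|\varphi_t|\le C\bar f_t$. Define $X_t$ by

$$
u_tv^\top z_t=X_t+u_t\varphi_t1\{\bar f_t>\ell^2/\rho\}.
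$$

The sum of the last terms, divided by $\sqrt{n_1}$, is conditionally sub-Gaussian with variance proxy at most

$$
C\ell^3\rho^{-2}n_1^{-1}\sum_t\bar f_t^21\{\bar f_t>\ell^2/\rho\}=O_p(1/\ell),
$$

because $E\bar f_t^4<\infty$.

The $X_t$ are conditionally centered and $2h_0$-dependent. They satisfy

$$
\|X_t\|_{\psi_1}\le C\ell^{7/2}/\rho^2,\qquad E'X_t^2\le\mathrm{Var}(u_t)E'(v^\top z_t)^2.
$$

In $E'X_tX_{t+h}$ with $h\ne0$, a nonzero term must pair $u_t$ with $\eta_t$ and $u_{t+h}$ with $\eta_{t+h}$. Hence

$$
E'X_tX_{t+h}=(v^\top\Phi_h\kappa)(v^\top\Phi_{-h}\kappa)=O(1/\ell)\quad\text{for }0<|h|\le h_0,
$$

and the covariance vanishes at larger lags.

Divide time into alternating blocks of lengths $\ell$ and $2h_0$. Within each of the two families, the block sums are conditionally independent. Their $\psi_1$ norms are at most $L=C\ell^{9/2}/\rho^2$, and $L^{3/2}\omega\to0$ by (C5).

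By (15) and (17), the variances of the long block sums total at most $n_1(\hat\sigma_j^2+o_p(1))$. Those of the short block sums total at most $C\sum_{t\text{ in short blocks}}(1+\bar f_t^2)=O_p(n/\ell)$.

Fix $\beta\in(0,1/2)$, and put $x=\sqrt{2\log N}+\beta\sqrt{\log m}$. Apply Lemma C.1 to the two families, and the sub-Gaussian bound to the truncated part. On a conditioning event of probability tending to one, for all $j$,

$$
P'\Big(\Big|n_1^{-1/2}\sum_tu_tv^\top z_t\Big|>(\hat\sigma_j+\beta)x\Big)\le6e^{-x^2/2}\le6N^{-1}m^{-\beta^2/2}.
$$

Take a union bound over $j\in\mathcal J$ and over $v$ in a fixed $\beta$-net of the sphere. With Step 1, this gives

$$
\|\xi_j\|\le(1-\beta)^{-1}(\hat\sigma_j+\beta)x+O_p(\sqrt\ell)
$$

uniformly over $\mathcal J$. Since $\beta$ is arbitrary and $\hat\sigma_j\le C$, the lemma follows. ∎

### B.5 Lemma 5

**Lemma 5.** *Assume (G). Suppose $\Theta$ has at most $c'm$ nonzero rows, with $c'$ sufficiently small, that each has norm $O(\sqrt{\lambda'}\omega)$, and that $\ell\lambda'^2\|\Theta\|_F^2\to0$. Then model (10) satisfies (C1)–(C4) and (C6). Its information matrix is $(1+o(1))\mathcal I(\lambda I)$, and $\sigma_j^2=d_j+o(1)$ uniformly in $j$.*

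*Proof.* We use the notation of Section A.3. Put $A'=A+\Theta$ and $R=-\Theta H/\lambda'$, so that $\|R\|\le C\|\Theta\|_F$. The noise in (10) is

$$
\varepsilon_t'=A'\eta_t+R\eta_t+Bg_t+u_t.
$$

Its coordinates have bounded variances, which gives (C2). The process $f_t'$ is Gaussian, has a spectral density bounded above and below, and has the same autocovariances as $f_t$ at nonzero lags. This gives (C1).

The rows of $\Theta$ are $o(\rho)$, so (C3) and (C4)(a) persist for small $c'$. The perturbation changes both $m$ and the count in (C4)(b) by at most $rc'm$. The margin in (G) therefore gives (C4)(b).

Let $L$ be $(A/(\rho\sqrt m),\,B/\sqrt p)$ with the perturbed rows set to zero. Each removed row has squared norm $O(1/m)$, so the singular values of $L$ lie in $[c,C]$. Define

$$
W_*=(\rho\sqrt m)^{-1}L(L^\top L)^{-1}(I_r,0)^\top.
$$

Then $W_*^\top A'=I$, $W_*^\top\varepsilon_t'=\eta_t+W_*^\top u_t$ and $\|W_*\|^2\le Cm^{\delta-1}=o(1/\ell)$.

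The off-diagonal blocks of $L^\top L$, and hence of its inverse, are $O(\sqrt{m/p})$. The two groups of columns of $L$ have absolute sums $O(\sqrt m)$ and $O(\sqrt p)$. Thus $\|W_*\|_1\le C/\rho$.

For any $W$ with $W^\top A'=I$ and any unit vector $v$,

$$
\mathrm{Var}(v^\top W^\top\varepsilon_t')\ge\lambda'-2\lambda'\|R\|\|Wv\|+c\|Wv\|^2\ge\lambda'-C\lambda'^2\|\Theta\|_F^2.
$$

Both $\mathrm{Var}(W_*^\top\varepsilon_t')$ and the GLS noise covariance therefore equal $\lambda'I+o(1/\ell)$. This proves (C6). It also gives the information matrix, since $(F-\lambda_0I)+\lambda'I=F+\lambda I$.

By (14) applied to $W_*$, the GLS noise differs from $\eta_t$ by a vector of variance $o(1/\ell)$. Each coordinate of the GLS residual thus differs from that of $Bg_t+u_t$ by a variable of variance $o(1/\ell)$. Only vectors with $\|w\|^2\le C\ell/p$, and hence $\|w\|_1\le C\sqrt\ell$, matter in (5). We may therefore replace $\Psi$ by $BB^\top+D$, with error $o(1)$.

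The choice $w=B(B^\top B)^{-1}B^\top e_j$ has $\|w\|^2=O(1/p)$ and gives the value $d_j+o(1)$. Every relevant $w$ gives at least $d_j(1-w_j)^2=d_j-o(1)$. ∎

## C Technical Lemmas and their proof

**Lemma C.1.** *Let $Y_1,\dots,Y_k$, $k\le n$, be independent and centered. Suppose $\|Y_i\|_{\psi_1}\le L$, where $L\ge1$ and $L^{3/2}\omega\to0$, and $\sum_iEY_i^2\le n\sigma^2$, where $\sigma\le C$. For fixed $\beta>0$ and all large $n$,*

$$
P\Big(\Big|\sum_iY_i\Big|>(\sigma+\beta)x\sqrt n\Big)\le2e^{-x^2/2}\qquad\text{for }0\le x\le C\sqrt{\log p}.
$$

*Proof.* Let $u=x/\{(\sigma+\beta)\sqrt n\}=O(\omega)$. Hölder's inequality and $uL\to0$ give

$$
E|Y_i|^3e^{u|Y_i|}\le(EY_i^2)^{3/4}\big(EY_i^6e^{4u|Y_i|}\big)^{1/4}\le C(1+EY_i^2)L^{3/2}.
$$

By Taylor's formula,

$$
\log Ee^{\pm u\sum_iY_i}\le nu^2\sigma^2/2+Cnu^3L^{3/2}\le nu^2(\sigma+\beta)^2/2.
$$

Markov's inequality gives the result. ∎

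**Lemma C.2.** *Suppose $|\mathcal V_k\setminus\mathcal V_i|\ge c_1m$ for all $k\ne i$. Suppose also that, for every $i$ and every $v$ with $v_i=1$, at most $c_1m/(4r)$ rows $j\in\mathcal V_i$ satisfy $|a_j^\top v|\le c_2\rho$. Then (C4)(b) holds with $(1+c_1/4)m$ in place of $m$.*

*Proof.* Call an entry of $V$ large if its absolute value exceeds $u/c_2$. Setting the other entries to zero changes $V$ by at most $ru/c_2$. If the result is singular, we are done. Otherwise, the positions of the large entries contain the pattern of a permutation matrix.

If $V_{ik}$ is large, column $k$ of $AV$ exceeds $\rho u$ in absolute value on all but $c_1m/(4r)$ rows of $\mathcal V_i$. One additional large entry would therefore make the total count at least

$$
m+c_1m-(r+1)c_1m/(4r)\ge(1+c_1/2)m.
$$

So there is no additional large entry. Since its columns are unit vectors, $V$ is within $Cu$ of a signed permutation matrix. ∎

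When the nonzero $a_{ji}/\rho$ are independent with uniformly bounded densities, the second hypothesis holds with probability tending to one for small $c_2$. This follows from the uniform law of large numbers over slabs in $\mathbb R^r$.

**Lemma C.3.** *Under (G), $(1+\lambda)\mathcal I(\lambda I)$ has eigenvalues in $[c,C]$ and converges to $(1+\lambda)\mathcal I_\infty$ as $h_0\to\infty$, uniformly in $\lambda\ge0$.*

*Proof.* With $u=1/(1+\lambda)$, the matrix equals

$$
\Gamma^\circ\{uT+(1-u)I\}^{-1}\Gamma^{\circ\top}.
$$

The bounds on $F$ give $cI\preceq T\preceq CI$ and $\|\Gamma^\circ\|\le C$ for every $h_0$. Also $\Gamma^\circ\Gamma^{\circ\top}$ is positive definite and increases with $h_0$. This proves the eigenvalue bounds. The displayed functions of $u$ are Lipschitz uniformly in $h_0$, so their pointwise convergence, given by (4), is uniform. ∎

## D Existing Definitions and Results

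**Concentration** (Vershynin, 2018, Chapter 2). For $k=1,2$, define $\|X\|_{\psi_k}=\inf\{u>0:E\exp(|X|^k/u^k)\le2\}$. Then $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. For independent centered $X_1,\dots,X_n$,

$$
P\Big(\Big|\sum_iX_i\Big|>x\Big)\le2\exp\Big(-cx^2\Big/\sum_i\|X_i\|_{\psi_2}^2\Big).
$$

If instead $\|X_i\|_{\psi_1}\le L$, Bernstein's inequality bounds the same probability by $2\exp[-c\min\{x^2/(nL^2),\,x/L\}]$.

**Kolmogorov's interpolation formula** (Rozanov, 1967, Chapter II). Let $y_t$ be stationary with a spectral density $G$ that is bounded above and away from zero, and put $H=\langle G^{-1}\rangle^{-1}$. The error of the best linear predictor of $y_t$ from $\{y_{t'}:t'\ne t\}$ has covariance $H$. It is obtained from $y$ by the filter with transfer function $HG^{-1}$.

**Information inequalities** (Tsybakov, 2009, Chapter 2). Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. For $k\ge8$, there are at least $2^{k/8}$ sign vectors of length $k$ at mutual Hamming distance at least $k/8$. If $N$ laws each have divergence at most $\kappa$ from a common law, every test between them has average error at least $1-(\kappa+\log2)/\log N$. For $\Delta\succeq0$, the formula for the divergence between Gaussian laws gives

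$$
\mathrm{KL}\{N(v,I+\Delta),N(0,I)\}\le\|v\|^2/2+\|\Delta\|_F^2/4.
$$

## References

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics*, 46, 1837–1875.

Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE*, 57, 1408–1418.

Cui, C., Chen, Y., Ouyang, J., and Xu, G. (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

Fan, J., Han, X., and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *Journal of the American Statistical Association*, 107, 1019–1035.

Fan, J., Zhang, J., and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. *Journal of the American Statistical Association*, 107, 592–606.

Freyaldenhoven, S. (2020). Identification through sparsity in factor models. Working paper, Federal Reserve Bank of Philadelphia.

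Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, 26, 2605–2638.

Genovese, C. R., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. *Journal of Machine Learning Research*, 13, 2107–2143.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 47–51.

Guo, S., Qiao, X., and Wang, Q. (2021). Factor modelling for high-dimensional functional time series. arXiv:2112.13651.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: Inference for the number of factors. *Annals of Statistics*, 40, 694–726.

Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika*, 98, 901–918.

Liu, X. and Wang, X. (2025). Regularized estimation of the loading matrix in factor models for high-dimensional time series. arXiv:2506.11232.

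Qiao, X., Wang, Z., Yao, Q., and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

Reiersøl, O. (1941). Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, 9, 1–24.

Rozanov, Y. A. (1967). *Stationary Random Processes*. Holden-Day.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Uematsu, Y. and Yamagata, T. (2023). Estimation of sparsity-induced weak factor models. *Journal of Business & Economic Statistics*, 41, 213–227.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Viberg, M., Stoica, P., and Ottersten, B. (1995). Array processing in correlated noise fields based on instrumental variables and subspace fitting. *IEEE Transactions on Signal Processing*, 43, 1187–1199.

Wang, X. and Liu, X. (2025). Sparse-group factor analysis for high-dimensional time series. arXiv:2510.05370.
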